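# The Linear Complementarity Problem on Trees, Feedback, and the Complexity Class UEOPL

Claude

*Autonomous unpublished manuscript*

#### Abstract

We prove that the linear complementarity problem (LCP) with a strictly copositive matrix is hard for the complexity class UEOPL even when the graph of the matrix is a tree. In particular, every LCP with a P matrix, however dense, reduces in polynomial time to a strictly copositive LCP on a tree. In contrast, the LCP is polynomial for P matrices on trees and for all matrices on paths. Thus, unless all of UEOPL is solvable in polynomial time, trees separate the two families of Lemke processable classes identified by Adler and Verma. The proof represents LCP's on trees by parallel and feedback connections of scalar relations. It then uses small perturbations to make one copy of a relation do the work of two recursive calls. We do not determine whether the problem on trees is PPAD-complete.

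## 1 Introduction

For a rational square matrix $M$ and a rational vector $q$, the linear complementarity problem is

$$\mathbf{LCP}(q,M):\qquad \text{find } z \quad\text{such that}\quad z\ge 0,\quad Mz+q\ge 0,\quad z^T(Mz+q)=0 .$$

The *graph* of $M$ has an edge between distinct indices $i,j$ whenever $m_{ij}\neq0$ or $m_{ji}\ne0$. The matrix classes used below are defined in Appendix A.

Adler and Verma [1] divide the standard semimonotone classes processed by the Lemke algorithm into two families.

- The classes $\mathbf C,\mathbf C_+,\mathbf C_*,\mathbf E,\mathbf L$ give $\mathcal{PPAD}$-complete problems.
- The processable subclasses of $\mathbf P_0$ reduce to $\mathbf P$ through the perturbation $M+\epsilon I$.

They conjecture that the second family is easier than the first. The $\mathbf P$ matrix LCP has since been placed in the subclass $\mathcal{UEOPL}$ of $\mathcal{PPAD}$ [7], but no polynomial algorithm for it is known (see [13]). This leads us to ask how little of the first family is needed to express all of the second. We show that matrices whose graphs have no cycles are enough.

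**Main Theorem** *Solving $\mathbf{LCP}(q,M)$ is $\mathcal{UEOPL}$-hard, even if the graph of $M$ is a tree and $M+M^T$ is entrywise nonnegative with a positive diagonal.*

Such a matrix is strictly copositive. Hence a solution exists, the Lemke algorithm finds one, and the problem lies in $\mathcal{PPAD}$ [1, 4]. Both restrictions on $M$ can be checked by inspection.

The closest earlier results concern games. Elkind, Goldberg and Goldberg [6] solve two-action graphical games on paths in polynomial time and prove $\mathcal{PPAD}$-hardness for bounded pathwidth. Deligkas, Fearnley and Savani [5] prove $\mathcal{PPAD}$-hardness for polymatrix games on trees with twenty actions per player. In both hardness proofs several numbers cross each cut, so the graph on the individual variables has cycles. Other reductions from the $\mathbf P$ matrix LCP lead to bimatrix games [2], including games with a unique equilibrium [9]. Gärtner and Sprecher [8] give a polynomial algorithm for tridiagonal and Hessenberg $\mathbf P$ matrices. We know of no earlier hardness result for LCP's on trees within a class that guarantees a solution.

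The difficulty with a tree is that information must return along the edge by which it left. One cannot pass a number through a circuit and feed the result back to its source, as the usual reductions do.

In section 2 we extract a simple search problem from $\mathcal{UEOPL}$. Section 3 introduces expressions that can be evaluated by an LCP on a tree. These expressions have no operation of composition, and section 4 obtains a substitute by perturbation. The Main Theorem is proved in section 5, and section 6 discusses its consequences and limits. The two polynomial cases are treated in Appendix B.

## 2 The Complexity Class UEOPL

The class $\mathcal{UEOPL}$ (Unique End of Potential Line) was introduced by Fearnley, Gordon, Mehta and Savani [7]. We use two of their results: the class contains the $\mathbf P$ matrix LCP, and the following problem is complete for it.

**OPDC:** Given a grid $\prod_{i=1}^d\{0,\dots,k_i\}$ and circuits $D_1,\dots,D_d$ from the grid to $\{\text{up},\text{down},\text{zero}\}$, find one of the following.

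- (O1) A point at which every $D_i$ is zero.
- (V1) An index $i$ and two distinct points that agree in all coordinates above $i$, such that $D_1,\dots,D_i$ are zero at both.
- (V2) An index $i$ and points $p,p'$ that agree in all coordinates above $i$, such that $D_1,\dots,D_{i-1}$ are zero at both, $p_i=p'_i+1$, $D_i(p)=\text{down}$ and $D_i(p')=\text{up}$.
- (V3) An index $i$ and a point at which $D_1,\dots,D_{i-1}$ are zero and $D_i$ points out of the grid.

It is convenient to pass to a binary problem. Let $c_1,\dots,c_n$ be Boolean conditions on $y\in\{0,1\}^n$. Let $S_j$ be the set of points satisfying $c_1,\dots,c_j$, with $S_0=\{0,1\}^n$. A point of $S_{j-1}\setminus S_j$ *loses in round* $j$. A *$j$-cell* is a subcube obtained by fixing $y_{j+1},\dots,y_n$.

**KNOCKOUT:** Find a point of $S_n$, or find a *collision*: two distinct points of one $j$-cell that both lose in round $j$.

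**Lemma 2.1** *KNOCKOUT is $\mathcal{UEOPL}$-hard, even when each condition reads at most three bits.*

#### Proof

We first allow the conditions to be circuits. Given an OPDC instance, choose $b\ge1$ with $2^b>\max k_i$. Encode $p\in\{0,\dots,2^b-1\}^d$ by $db$ bits, with $p_1$ in the lowest positions. Put $\bar p_i=\min(p_i,k_i)$. Let $D'_i(p)$ be down if $p_i>k_i$, and $D_i(\bar p)$ otherwise.

If every $D'_i(p)$ is zero, then $p$ is of type (O1). Otherwise let $i$ be the first index with $D'_i(p)$ not zero. If $p_i=0$ and the direction is down, or $p_i=k_i$ and the direction is up, then $\bar p$ is of type (V3). In all these cases we let $p$ satisfy every condition.

In the remaining case the direction selects an edge $\{e,e+1\}$ of the path $0,\dots,2^b-1$, with $p_i$ as one endpoint. Let $\ell\in\{1,\dots,b\}$ be the highest binary position in which $e$ and $e+1$ differ. We let $p$ violate only condition $(i-1)b+\ell$.

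The edge is determined by $\ell$ and the digits of $p_i$ above position $\ell$. So two colliding points $p,p'$ have the same $i$, the same coordinates above $i$, and the same edge. If $p_i=p'_i$, then $\bar p,\bar p'$ are distinct and of type (V1) with index $i-1$. Otherwise they are of type (V2), in one order or the other.

Finally, write the circuits with gates of fan-in at most two, and add one coordinate per gate. Place the new coordinates below the old ones, with each gate below its inputs. The condition of a gate coordinate says that the gate has the correct value. The condition of the old coordinate $j$ says that the output of circuit $c_j$ is 1.

There is no collision in the round of a gate. Indeed, the higher coordinates determine the incorrect value of that gate, and then the correct values of all lower gates. Points that survive all these rounds have correct gate values. Hence every solution of the new instance gives a solution of the old one. ∎

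## 3 Feedback Expressions and LCP's on Trees

Throughout, piecewise linear functions are continuous. An *expression* describes a set-valued map from $\mathbb R$ to $\mathbb R$. It is built by the following rules, with rational data.

- **Leaf.** A bounded piecewise linear function, given by its finite list of breakpoints and values.
- **Scaling.** $t\mapsto \alpha E(\beta t+\gamma)$, where $\alpha,\beta\ne0$.
- **Sum.** $t\mapsto E_1(t)+E_2(t)$.
- **Feedback.** $u\in[E_1,E_2](t)$ if and only if $u\in E_1(t-r)$ for some $r\in E_2(u)$.

An expression is a formula, so a subexpression that is used twice is written twice. A *run* assigns an input and an output to every occurrence of a subexpression, in accordance with these rules. Different occurrences may choose their outputs independently.

**Theorem 3.1** *Given an expression $E=[E_1,E_2]$ and a rational $t_0$, one can construct in polynomial time a problem $\mathbf{LCP}(q,M)$ such that:*

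*(i) the graph of $M$ is a tree;*

*(ii) $M+M^T$ is nonnegative and has a positive diagonal;*

*(iii) every solution yields, in polynomial time, a run of $E$ with input $t_0$.*

#### Proof

Scalings distribute over sums. They also pass through feedback, because $\alpha[E_1,E_2](\beta t+\gamma)=[E_1',E_2'](t)$, where
$$E_1'(x)=\alpha E_1(\beta x+\gamma),\qquad E_2'(u)=\beta^{-1}E_2(u/\alpha).$$
We may therefore move all scalings into the leaves. The resulting coefficients have polynomial size, and runs correspond by affine changes of variables. Every subexpression is now a sum of leaves and feedback terms.

For each feedback term $f=[A,B]$ introduce two variables. The variable $u_f$ is the output of $f$ and the input of $B$, and $v_f$ is the input of $A$. Let $x_f$ denote the input of $f$. It is $t_0$ for the outermost term, and a variable of the enclosing feedback term otherwise. Attach to $u_f$ and $v_f$, respectively, the equations
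$$v_f-x_f+\operatorname{out}(B)=0,\qquad -u_f+\operatorname{out}(A)=0 .$$
Here the output of a sum consists of its leaves, evaluated at its input, plus the variables $u_g$ of its feedback terms $g$.

The solutions of these equations are the runs. The system has the form
$$Jx+\varphi(x)=0,\qquad x\in\mathbb R^N, \tag{1}$$
where each $\varphi_i$ is a bounded piecewise linear function of $x_i$ alone.

The matrix $J$ is skew-symmetric. Its graph is a tree, in which the pairs $\{u_f,v_f\}$ form a perfect matching. A tree has at most one perfect matching, so the expansion of $\det J$ has exactly one nonzero term. Thus $J$ is nonsingular.

Put
$$C=\|J^{-1}\|_1,\qquad B_0=1+\max_i\sup|\varphi_i|,\qquad R=4CN(B_0+1).$$
Let $\tilde\varphi_i(x_i)$ be $\varphi_i(x_i)$ minus the projection of $x_i/R$ onto $[-1,1]$. Then $|\tilde\varphi_i|\le B_0$. Consider the conditions
$$x_i+R\ge0,\qquad w=Jx+x/R+\tilde\varphi(x)\ge0,\qquad (x_i+R)\,w_i=0\quad(i=1,\dots,N). \tag{2}$$
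They give $-R\|w\|_1=x^Tw\ge-B_0\|x\|_1$. Since $Jx=w-x/R-\tilde\varphi(x)$, we obtain
$$\|x\|_1\le C\Big(\frac{B_0+1}{R}\|x\|_1+NB_0\Big)\le \frac14\|x\|_1+\frac R4 .$$
Hence $\|x\|_1<R$. It follows that $w=0$ and $x/R+\tilde\varphi(x)=\varphi(x)$. So every solution of (2) solves (1).

To write (2) as an LCP, expand
$$\tilde\varphi_i(x_i)=\alpha_i+\sum_k\gamma_{ik}\max(0,\beta_{ik}-x_i),$$
and choose $\Gamma\ge1$ with $\Gamma\ge|\gamma_{ik}|$ for all $i,k$. Use the variables $z_i=x_i+R$. Replace each maximum by a variable $\ell_{ik}\ge0$ that is complementary to $\Gamma(\ell_{ik}+x_i-\beta_{ik})\ge0$. This forces $\ell_{ik}$ to equal the maximum, and it adds one pendant vertex to the graph.

The diagonal entries of $M+M^T$ are $2/R$ and $2\Gamma$. Its other entries are $0$ or $\Gamma+\gamma_{ik}\ge0$. ∎

Feedback also provides inverses. For $U>0$, let $\kappa$ be the projection onto $[-U,U]$, and define
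$$\operatorname{Inv}(E)=[\kappa,\;E-\kappa].$$
This expression contains $E$ once. Consider a run with input $t$ and output $u$, and let $e\in E(u)$ be the output of $E$. Then $u=\kappa(u+t-e)$. Consequently $|u|\le U$, and
$$t=e\ \text{ if }|u|<U,\qquad t\ge e\ \text{ if }u=U,\qquad t\le e\ \text{ if }u=-U. \tag{3}$$

## 4 Composition via Perturbation

In the term $[A,\epsilon E]$, the expression $E$ reads the output of $A$, but its answer appears only as a small displacement of the input of $A$. A second copy of $A$ lets us recover this displacement. Define
$$\Delta_\epsilon(A,E)=\epsilon^{-1}\big(A-[A,\epsilon E]\big).$$
Its outputs at $t$ have the form
$$\frac{a_1-a_2}{\epsilon},\qquad a_1\in A(t),\quad a_2\in A(t-\epsilon r),\quad r\in E(a_2). \tag{4}$$
Note that $A$ occurs twice, while $E$ occurs only once.

We say that an expression is *within $\delta$* of a function $f$ on a set if all its outputs at each point $t$ of that set are within $\delta$ of $f(t)$.

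**Lemma 4.1** *Let $L\ge1$. Let $\psi,g$ be $L$-Lipschitz piecewise linear functions such that $|g|\le L$ and $g(\psi(t))=0$ at every breakpoint $t$ of $\psi$. Put $\chi(t)=\psi'(t)\,g(\psi(t))$, with value $0$ at these breakpoints.*

*(i) The function $\chi$ is piecewise linear and $L^3$-Lipschitz.*

*(ii) Let $0<\epsilon\le1/(2L)$ and $0\le\delta\le1$. Suppose $A$ is within $\epsilon^2$ of $\psi$ on $[t-1,t+1]$, and $E$ is within $\delta$ of $g$ on $\mathbb R$. Then every output of $\Delta_\epsilon(A,E)$ at $t$ is within $L\delta+10L^4\epsilon$ of $\chi(t)$.*

#### Proof

The vanishing condition makes $\chi$ continuous, and its slopes have the form $(\psi')^2g'$. This proves (i).

In (4) we have $|r|\le2L$, so $|\epsilon r|\le 1$. Therefore
$$|a_2-\psi(t)|\le3L^2\epsilon,\qquad |r-g(\psi(t))|\le3L^3\epsilon+\delta .$$
The output is within $2\epsilon$ of $\sigma r$, where $\sigma$ is the mean slope of $\psi$ between $t-\epsilon r$ and $t$.

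If $\psi$ has no breakpoint within $2L\epsilon$ of $t$, then $\sigma=\psi'(t)$ and the bound follows. Otherwise $|g(\psi(t))|\le2L^3\epsilon$. Then $|\chi(t)|\le2L^4\epsilon$ and $|\sigma r|\le5L^4\epsilon+L\delta$, which again gives the bound. ∎

The functions below depend on a KNOCKOUT instance and on rational parameters. Call such a function *constructible* if, for each $k\ge1$, we can compute an expression within $2^{-k}$ of it on $[-2^k,2^k]$, in time polynomial in $k$ and in the size of these data.

Affine functions are constructible, by truncation. Constructibility is preserved by scaling and by sums of polynomially many terms. By Lemma 4.1, it is also preserved by the passage from $\psi$ to $\chi$, provided that $g$ is a leaf and $L$ has polynomial size.

Let $\operatorname{tri}$ be the function of period 2 that equals $t$ on $[-\frac12,\frac12]$ and $1-t$ on $[\frac12,\frac32]$. The next proof adapts the familiar construction of a sawtooth by repeated folding (see, for example, [14]).

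**Lemma 4.2** *The function $\operatorname{tri}$ is constructible. Hence so is the distance to $\lambda\mathbb Z$, for rational $\lambda>0$.*

#### Proof

For a positive integer $K$, let $\tau_K$ equal $\operatorname{tri}$ on $[-K,K]$ and $0$ elsewhere. The function $\psi(t)=2K\tau_1(t/2K)$ is a leaf. Its values at breakpoints are $0$ and $\pm K$, where $\tau_K$ vanishes. Since $\operatorname{tri}$ is odd and has period 2,
$$\tau_{2K}(t)=\psi'(t)\,\tau_K(\psi(t)).$$
Start from the leaf $\tau_1$ and apply Lemma 4.1, with $L=1$, a total of $k$ times. Each step uses the previous expression once and adds at most $10\epsilon$ to the error. It suffices to take $\epsilon=2^{-k}/(10k)$.

For the second statement, use $\operatorname{dist}(t,\lambda\mathbb Z)=\frac\lambda2\big(\operatorname{tri}(2t/\lambda-\frac12)+\frac12\big)$. ∎

We can now place a prescribed odd bump at every integer that satisfies a given formula.

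**Lemma 4.3** *Let $W$ be the set of integers whose binary digits modulo $2^m$ satisfy a given conjunction of at most $c$ clauses, where $c\ge1$ and each clause has at most three literals. Let $\pi$ be an odd leaf function that vanishes outside $[-\frac1{64c},\frac1{64c}]$. Then $s\mapsto\sum_{k\in W}\pi(s-k)$ is constructible.*

#### Proof

For $0\le i<m$ put $d_i(s)=\operatorname{dist}(s+\frac12,2^{i+1}\mathbb Z)$. For every integer $k$, the constructible function
$$\tfrac12-d_i(s+\tfrac14)+d_i(s-\tfrac14)$$
equals digit $i$ of $k$ on $[k-\frac14,k+\frac14]$. It is affine between these intervals.

Fix a clause. Let $\nu(s)$ be the sum of its literals, expressed by these digit functions, and put $\psi(s)=\nu(s)+\frac12\operatorname{tri}(2s)$. On $[k-\frac14,k+\frac14]$ we have $\psi(s)=\nu(k)+s-k$. The slopes of $\psi$ are at most 7 in absolute value, and its values at breakpoints lie in $\mathbb Z\pm\frac14$.

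Apply Lemma 4.1 with the trapezoid $g$ that equals 1 on $[-\frac18,\frac18]$ and vanishes outside $(-\frac14,\frac14)$. The resulting function is constructible and bounded in absolute value by 7. On $[k-\frac18,k+\frac18]$ it equals 1 if $k$ violates the clause, and 0 otherwise.

Let $\Pi$ be the sum of these functions over all clauses. Put $K=64c$ and
$$\Psi(s)=\Pi(s)+K\operatorname{dist}(s,\mathbb Z).$$
Within $\frac18$ of a point $k\in W$ we have $\Psi(s)=K|s-k|$. Within $\frac18$ of any other integer, $\Psi\ge1$. Everywhere else, $\Psi\ge-7c+8c\ge1$.

Apply Lemma 4.1 to $\Psi$, with $g(u)=\pi(u/K)/K$ on $[0,1]$ and $g=0$ elsewhere. The vanishing condition holds, since $\Psi$ is $0$ or at least $1$ at each breakpoint. Because $\pi$ is odd, the resulting function is the required sum. ∎

## 5 UEOPL-hard LCP Problems on Trees

Fix a KNOCKOUT instance on $n$ bits whose conditions read at most three bits each. The *address* of $y$ is $\sum_{i=1}^n y_i64^i$, and we identify points with their addresses. The *base* of a $j$-cell is its least address. A base $P$ is a multiple of $64^{j+1}$, and its cell lies in $[P,P+2\cdot64^j)$. Put $U=64^{n+1}$. All inversions below use the interval $[-U,U]$.

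We shall build expressions $F_0,\dots,F_n$, where $F_j$ maps the base of a $j$-cell to a point of $S_j$ in that cell. The natural recursion searches the lower half of the cell and, if the result loses in round $j$, searches the upper half. Writing both calls would double the size at each level.

We use instead a single copy of $F_{j-1}$ and a scanning variable $s$. Ordinarily, $s$ is compared with the answer for the lower half. Near a loser in the lower half, the scan makes a detour:

1. The comparison value drops far below every possible answer.
2. The input of $F_{j-1}$ switches to the upper half.
3. The comparison value sweeps upward through all possible answers.
4. The input switches back, and the comparison value returns from above.

The scan thus steps over the loser and meets the answer for the upper half. Keeping a loser as the justification for entering the other half is an idea from the reduction of OPDC to a line in [7]. The inversions below, which hold two variables at equal heights on two graphs, are related to the mountain climbing problem [10].

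**Markers.** At level $j$, a *marker* is an integer congruent modulo $U$ to the address of a point that has $y_j=0$ and loses in round $j$. The markers are described by clauses of at most three literals in the binary digits. These say that unused digits and $y_j$ are zero, that $c_1,\dots,c_{j-1}$ hold, and that $c_j$ fails. Let $c=O(n)$ bound the number of clauses at every level, and put
$$\omega=\frac1{4096\,c},\qquad \rho=\frac{\omega}{n+1},\qquad \epsilon=\frac\omega U .$$

Let $\pi[p_1,p_2,p_3,p_4]$ be the odd function that, on the positive axis, is $0$ up to $p_1\omega$, rises linearly to $1$ at $p_2\omega$, equals $1$ until $p_3\omega$, falls linearly to $0$ at $p_4\omega$, and is $0$ afterwards. Set
$$\pi_1=\pi[0,1,48,64],\qquad \pi_2=\pi[1,2,32,48],\qquad \pi_3=\pi[0,1,8,9].$$
By Lemma 4.3, the sums $\Phi_i(s)=\sum_k\pi_i(s-k)$ over the markers of level $j$ are constructible.

**The recursion.** Let $F_0=\kappa$ and $\theta_0=\rho$. Given $F_{j-1}$ and $\theta_{j-1}$, put $Q=64^j$ and
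$$\eta=\frac{\theta_{j-1}}{4U},\qquad L=\frac{5Q}{\omega},\qquad H=\frac{LU}{\eta}+U+3,\qquad \mu=\frac1{6H},$$
$$\theta_j=\frac{\mu\rho}{24UL},\qquad \delta=\min\Big(\theta_j,\frac{\epsilon\eta\rho}{12}\Big).$$

We use two nondecreasing staircases,
$$T(s)=s-32Q\operatorname{tri}\Big(\frac{s}{32Q}\Big),\qquad V(u)=\tfrac12\big(T(u-8Q)+T(u+8Q)\big).$$
For every multiple $P$ of $64Q$, we have $T=P$ on $[P-16Q,P+16Q]$ and $V=P$ on $[P-8Q,P+8Q]$. Moreover, $V$ has slope 1 where $8Q<|u-P|<24Q$.

Define
$$a(s)=T(s)+Q\,\Phi_3(s+4\omega)+\eta s,\qquad h(s)=s+4Q\,\Phi_1(s),\qquad b(s)=h(s)+H\,\Phi_2(s).$$
The function $a$ selects a half of the cell, $b$ is the comparison value, and $h$ reports the answer. Both $a$ and $h$ are $L$-Lipschitz, and $|h(s)-s|\le4Q$.

Choose expressions $\hat a,\hat b,\hat h,\hat V$ within $\delta$ of $a,b,h,V$ on $[-2U,2U]$, and set
$$G=\hat b-\eta^{-1}\Delta_\epsilon(\hat a,F_{j-1}),\qquad X=\operatorname{Inv}(\hat h),\qquad Y=\operatorname{Inv}(\hat h+\mu G),$$
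$$F_j=\operatorname{Inv}\Big(\hat V+\frac{X-Y}{2U}\Big).$$

**Lemma 5.1** *The expression $F_n$ can be constructed in polynomial time.*

#### Proof

Each $1/\theta_j$ is an integer, and $1/\theta_j\le(U/\rho)^{O(1)}/\theta_{j-1}$. So all parameters have $O(n^2)$ bits, and the approximating expressions can be computed in polynomial time. The expression $F_j$ contains a bounded number of them and exactly one copy of $F_{j-1}$. ∎

We say that a run *exposes a collision* if each point of some collision is within $\frac14$ of an output that occurs in the run. This can be tested in polynomial time, by rounding all outputs and examining all pairs.

**Lemma 5.2** *Consider a run of $F_j$ that exposes no collision and whose input is within $\theta_j$ of the base $P$ of a $j$-cell. Then its output is within $(j+1)\rho$ of a point of $S_j$ in that cell.*

#### Proof

The case $j=0$ is immediate, so let $j\ge1$ and argue by induction. Let $t$ and $u$ be the input and output of $F_j$. Let $\tilde s,s,\gamma,r$ be the outputs of $X,Y,G,F_{j-1}$, respectively. The input of $G$ is $s$. The numbers $u,\tilde s,s,r$ lie in $[-U,U]$, and $|\epsilon r|\le\omega$. Hence every approximating expression is evaluated inside $[-2U,2U]$.

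Call $s$ *central* if $|s-k|<2\omega$ for some marker $k$. Call it *blocked* if $2\omega\le|s-k|\le32\omega$ for some marker $k$. Otherwise call it *free*.

*Step 1: bounds on $\gamma$.* By (4), the output of $\eta^{-1}\Delta_\epsilon(\hat a,F_{j-1})$ has absolute value at most
$$\frac{L\epsilon U+2\delta}{\epsilon\eta}\le \frac{LU}{\eta}+1=H-U-2 .$$
Also $|b(s)|\le U+4Q+H$. Thus $|\gamma|\le3H$, that is, $|\mu\gamma|\le\frac12$. If $s$ is blocked, then $|b(s)|\ge H-U$, and so
$$|\gamma|\ge1\qquad\text{when $s$ is blocked.} \tag{5}$$

*Step 2: the variables stay near the cell.* We have $0\le P\le U/32$, $V(\pm U)=\pm U$ and $|\tilde s-s|\le2U$. These facts exclude both boundary cases of (3) for the outer inversion. Therefore
$$\Big|t-V(u)-\frac{\tilde s-s}{2U}\Big|\le\delta. \tag{6}$$
It follows that $|V(u)-P|\le2$, and hence $|u-P|\le8Q+2$. In particular $|u|\le U/4$.

Since $h$ differs from the identity by at most $4Q\le U/16$, the boundary cases of (3) are excluded for $X$ and $Y$ as well. So
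$$|u-h(\tilde s)|\le\delta,\qquad |u-h(s)-\mu\gamma|\le\delta. \tag{7}$$
Consequently $s$ and $\tilde s$ are within $13Q$ of $P$. Thus $T=P$ on $[s-1,s+1]$, and every marker within distance 1 of $s$ or $\tilde s$ belongs to the given cell.

*Step 3: the recursive call.* Suppose $s$ is not blocked. Put $P'=P+Q$ if $s$ is central and $P'=P$ if $s$ is free.

The function $\pi_3(\sigma+4\omega)$ equals 1 for $-3\omega\le\sigma\le4\omega$, and it vanishes for $|\sigma|\ge13\omega$. Hence
$$a(s')=P'+\eta s'\qquad\text{whenever } |s'-s|\le\omega .$$
By (4), the input of $F_{j-1}$ is within $2U\eta+\delta\le\theta_{j-1}$ of $P'$. By induction, there is a point $k'\in S_{j-1}$ in the $(j-1)$-cell with base $P'$ such that $|r-k'|\le j\rho$.

Again by (4), $\gamma$ differs from $b(s)-r$ by at most $\delta+2\delta/(\epsilon\eta)\le\rho/4$. Therefore
$$|\gamma-(b(s)-k')|\le j\rho+\rho/4,\qquad P\le k'<P+2Q. \tag{8}$$

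*Step 4: $u$ lies on the flat part of $V$.* Suppose $u>P+8Q$. By (7), both $h(s)$ and $h(\tilde s)$ are at least $P+8Q-1$. Within $64\omega$ of a marker of the cell, however, $h$ takes values in $[P-4Q-1,P+6Q+1]$. So neither $s$ nor $\tilde s$ is that close to a marker.

Thus $s$ is free, $b(s)=h(s)=s$, and $h(\tilde s)=\tilde s$. Now (8) gives $\gamma\ge1$, and (7) gives $\tilde s-s\ge\mu-2\delta\ge\mu/2$. Since $V(u)\ge P$, inequality (6) yields
$$t\ge P+\frac{\mu}{4U}-\delta>P+\theta_j ,$$
a contradiction. If $u<P-8Q$, the same argument gives $\gamma\le-1$ and $t<P-\theta_j$. We conclude that $V(u)=P$.

*Step 5: the output is close to $k'$.* By (6), we now have $|\tilde s-s|\le4U\theta_j$. By (7),
$$\mu|\gamma|\le4UL\theta_j+2\delta\le6UL\theta_j=\mu\rho/4 .$$
So $s$ is not blocked, by (5). Step 3 applies and gives
$$|b(s)-k'|\le j\rho+\rho/2<\omega. \tag{9}$$

Suppose $\Phi_2(s)\ne0$. Then $s$ is near a marker $k$ of the cell, and $\pi_1(s-k)=\pm1$. The numbers $s-k$, $\pi_1(s-k)$ and $\pi_2(s-k)$ have the same sign, so $|b(s)-k|\ge4Q$. This contradicts (9), since $|k-k'|<2Q$.

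Hence $h(s)=b(s)$. By (7) and (9), $|u-k'|\le(j+1)\rho$.

*Step 6: $k'$ belongs to $S_j$.* Suppose instead that $k'$ loses in round $j$.

If $s$ is central, its marker $k$ lies in the lower half of the cell, while $k'$ lies in the upper half. So $k\ne k'$.

If $s$ is free, then $k'$ lies in the lower half and is itself a marker. Hence $|s-k'|>32\omega$, and (9) shows that $b(s)\neq s$. So $s$ is within $64\omega$ of some marker $k$ of the cell. The bumps at $k$ have the sign of $s-k$ or vanish, which gives $|b(s)-k|\ge|s-k|>32\omega$. By (9), again $k\ne k'$.

In both cases $k$ and $k'$ form a collision, and the outputs $s$ and $r$ expose it. This contradicts our assumption. ∎

We can now prove the Main Theorem.

**Theorem 5.3** *Every problem in $\mathcal{UEOPL}$ reduces in polynomial time to a single $\mathbf{LCP}(q,M)$ in which the graph of $M$ is a tree and $M+M^T$ is nonnegative with a positive diagonal.*

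#### Proof

By Lemma 2.1, it suffices to treat KNOCKOUT with conditions on at most three bits. Construct $F_n$ by Lemma 5.1. It is a feedback term, so Theorem 3.1 applies with $t_0=0$, which is the base of the unique $n$-cell.

The resulting matrix is strictly copositive, so the LCP has a solution. Every solution gives a run of $F_n$. If the run exposes a collision, we return that collision. Otherwise, by Lemma 5.2, rounding its output gives a point of $S_n$. ∎

The $\mathbf P$ matrix LCP belongs to $\mathcal{UEOPL}$ [7]. Also, $\mathbf C\subseteq\mathbf C_+\subseteq\mathbf C_*$ and $\mathbf C\subseteq\mathbf E\subseteq\mathbf L$. We therefore obtain

**Corollary 5.4** *For each of the classes $\mathbf C,\mathbf C_+,\mathbf C_*,\mathbf E,\mathbf L$, the LCP on trees is $\mathcal{UEOPL}$-hard. A polynomial algorithm for any one of these problems would solve every $\mathbf P$ matrix LCP in polynomial time.*

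## 6 Discussion

The table combines Corollary 5.4, Appendix B and the known results for unrestricted graphs.

| Graph of $M$ | $\mathbf P$ | $\mathbf C,\ \mathbf C_+,\ \mathbf C_*,\ \mathbf E,\ \mathbf L$ |
|---|---|---|
| path | polynomial | polynomial |
| tree | polynomial | $\mathcal{UEOPL}$-hard, in $\mathcal{PPAD}$ |
| unrestricted | in $\mathcal{UEOPL}$ [7] | $\mathcal{PPAD}$-complete [1] |

The perturbation $M+\epsilon I$ does not change the graph. So the polynomial entries for $\mathbf P$ extend to every subclass of $\mathbf P_0$ that is reducible by perturbation in the sense of [1], with $\epsilon$ computable in polynomial time.

The class $\mathcal{UEOPL}$ contains problems that are hard under cryptographic assumptions ([11], see also [7]). Under those assumptions, the two columns of the table already differ on trees.

Theorem 5.3 can also be read as a statement about games. Let player $i$ choose a single number $z_i\ge0$ to minimize
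$$\tfrac12m_{ii}z_i^2+z_i\Big(q_i+\sum_{j\ne i}m_{ij}z_j\Big).$$
For our matrices each cost is strictly convex in the player's own variable, and the pure Nash equilibria are the solutions of the LCP. Thus finding a pure equilibrium is $\mathcal{UEOPL}$-hard for such games on trees, within a class where one always exists. The quadratic terms are used in Theorem 3.1, so our proof does not cover the two-action games on trees studied in [6].

We have not settled the conjecture of [1] that the unrestricted $\mathbf P$ matrix LCP is not $\mathcal{PPAD}$-complete. Nor have we found the exact complexity of the problem on trees. Step 6 of Lemma 5.2 accepts a second loser in a cell as a solution, and this is what confines the argument to $\mathcal{UEOPL}$. We are left with the following question.

**Question:** *Is the strictly copositive LCP on trees $\mathcal{PPAD}$-complete, or does it belong to a smaller class?*

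# Appendices

## A Classes of Matrices

We follow the notation of [1]; see also [4].

- $\mathbf P$ (respectively $\mathbf P_0$): all principal minors are positive (respectively nonnegative).
- $\mathbf C$, the strictly copositive matrices: $x^TMx>0$ for all nonzero $x\ge0$. The copositive matrices are defined by the weak inequality.
- $\mathbf C_+$: copositive, and $(M+M^T)x=0$ whenever $x\ge0$ and $x^TMx=0$.
- $\mathbf C_*$: copositive, and $M^Tx\le0$ for every solution $x$ of $\mathbf{LCP}(0,M)$.
- $\mathbf E$, the strictly semimonotone matrices: each nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(Mx)_i>0$. The semimonotone matrices are defined with $(Mx)_i\ge0$ instead.
- $\mathbf L$: semimonotone, and each nonzero solution $x$ of $\mathbf{LCP}(0,M)$ admits nonnegative diagonal matrices $D_1,D_2$ with $D_2x\ne0$ and $(D_1M+M^TD_2)x=0$.

## B Two Polynomial Cases

These facts rest on known ideas and are included to justify the table. The first follows from the diagonal stability of acyclic $\mathbf P$ matrices [3]. The second adapts the dynamic program of [8].

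**Proposition B.1** *If $M\in\mathbf P$ and its graph is a forest, then $\mathbf{LCP}(q,M)$ can be solved in polynomial time.*

#### Proof

Delete every edge for which only one of $m_{ij},m_{ji}$ is nonzero. Since the graph is a forest, the remaining components can be ordered so that $M$ is block triangular. We solve the blocks in this order. Each partial solution is part of the unique global solution, so it has polynomial size.

Consider one block $B$. Working outward from a root, choose a positive diagonal matrix $D$ such that $d_i|b_{ij}|=d_j|b_{ji}|$ on every edge. In $DB+B^TD$, the edges whose two entries have opposite signs cancel.

What remains is block diagonal. Each diagonal block is twice a symmetric principal submatrix of the $\mathbf P$ matrix $DB$, and is therefore positive definite. Positive row scaling preserves the solutions of an LCP, so the algorithm of [12] applies. ∎

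**Proposition B.2** *For every tridiagonal $M$, one can solve $\mathbf{LCP}(q,M)$, or determine that it has no solution, in polynomial time.*

#### Proof

Let $f_k$ be the supremum of $m_{k+1,k}z_k$ over the solutions of the leading $k\times k$ problem. Take $f_0=0$, use the zero objective for the full problem, and put $f_k=-\infty$ if there is no solution. The solution set is a finite union of polyhedra, each with a description of polynomial size. So every finite $f_k$ is attained and has polynomial size.

In a solution of the leading $k\times k$ problem, let $i$ be the last index with $z_i=0$, or $i=0$ if there is none. The variables before $i$ solve the leading problem of order $i-1$. The variables after $i$ are nonnegative and make their rows zero. The two groups interact only through the inequality
$$m_{i,i-1}z_{i-1}+q_i+m_{i,i+1}z_{i+1}\ge0,$$
where variables outside $1,\dots,k$ count as zero. For $i=0$, the first group and this inequality are absent.

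The first term may be replaced by $f_{i-1}$. If that value is $+\infty$ we drop the inequality, and if it is $-\infty$ we discard this choice of $i$. Hence $f_k$ is obtained from at most $k+1$ linear programs. Tracing back the optimal choices gives a feasible complementary pattern, and one further linear program gives a solution. ∎
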